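# SHARP MULTIPLIER GROWTH CONDITIONS FOR OUTER LINEARIZATION OF CONCAVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave constraints can be handled by replacing each of them, at every iteration, with a single tangent cut. For continuously differentiable problems with compact level sets, Humes proved that the accumulation points of this method are Kuhn–Tucker points if the multipliers of the subproblems are bounded. We determine which growth bounds can replace boundedness, with no constraint qualification and no change in the method.

For Lipschitz constraint gradients, a bound $b_j$ on the $j$-th multiplier of a convergent subsequence guarantees a Kuhn–Tucker limit in all such problems if and only if $\sum 1/b_j=\infty$. We obtain the corresponding criterion for every concave modulus of continuity. If the objective is concave and is also linearized, the constraint gradients are Hölder, and each multiplier has at most $p$ nonzero components, then growth $\exp(o(j^{1/p}))$ suffices, while growth $\exp(O(j^{1/p}))$ does not.

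## 1. Introduction

We consider the problem

$$(MP)\qquad \min\{f(x)\mid x\in X\},\qquad X=\{x\in X^o\mid g(x)\le 0\}\neq\emptyset .$$

Here $X^o\subset\mathbf R^n$ is open and convex, $g=(g_1,\dots,g_m)$ is concave, and $f=f_1+f_2$ with $f_1$ convex and $f_2$ concave. All these functions are continuously differentiable on $X^o$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm on $\mathbf R^m$. For $x\in X$ put

$$r(x)=\min\Big\{\big|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\big| \;:\; \lambda\ge0,\ \langle\lambda,g(x)\rangle=0\Big\}.$$

Thus $x$ is a Kuhn–Tucker point exactly when $r(x)=0$.

Linearizing the concave functions at $x^k$ gives the convex subproblem

$$(MPL)_k\quad\begin{cases}\min & f_1(x)+f_2(x^k)+\langle\nabla f_2(x^k),x-x^k\rangle\\ \text{s.t.} & \ell_i^k(x):=g_i(x^k)+\langle\nabla g_i(x^k),x-x^k\rangle\le0,\quad i=1,\dots,m,\\ & x\in X^o .\end{cases}$$

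Case (g) of Humes [6] is $f_2=0$. As in [6], the following condition is always assumed.

**Definition 1.1)** The problem satisfies the *compactness assumption* (CA) if every set $\{x\in X\mid f(x)\le\alpha\}$ is compact. ■

The basic properties of the subproblem are standard.

**Lemma 1.2)** Let $x^k\in X$.

(i) $(MPL)_k$ has a solution. Every solution $x^{k+1}$ lies in $X$ and has a multiplier $M^k\ge0$ with $M_i^k\ell_i^k(x^{k+1})=0$ for all $i$ and

$$\nabla f_1(x^{k+1})+\nabla f_2(x^k)+\sum_iM_i^k\nabla g_i(x^k)=0. \tag{1}$$

(ii) Put

$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad \gamma_k=-\langle M^k,g(x^k)\rangle,$$
$$D_k=f_1(x^k)-f_1(x^{k+1})-\langle\nabla f_1(x^{k+1}),x^k-x^{k+1}\rangle .$$

Then $\gamma_k\ge 0$, $D_k\ge0$ and $\Delta_k\ge D_k+\gamma_k$.

(iii) If the optimal value of $(MPL)_k$ is $f(x^k)$, then $x^k$ is a Kuhn–Tucker point.

**Proof:** Tangents majorize concave functions. So the feasible points of $(MPL)_k$ with value at most $f(x^k)$ form a nonempty closed subset of a compact level set of $(MP)$, and a solution exists. Multipliers exist because the constraints are affine. Concavity of $f_2$ and (1) give

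$$\Delta_k\ge D_k+\sum_iM_i^k\big(\ell_i^k(x^{k+1})-g_i(x^k)\big), \tag{2}$$

which yields (ii). In (iii), $x^k$ is itself a solution, and (i) applies to it. ■

The iteration goes back to Rosen [13] and Meyer [10], and it is now known as a case of the convex-concave procedure [7]. Theorem 2.3 of [6] states that its accumulation points are Kuhn–Tucker points when $\{M^k\}$ is bounded. Some hypothesis is needed (Example 3.1), even though concave constraints make the Kuhn–Tucker conditions necessary at every local minimum.

Later results mostly assume regularity at the limit. Lu [9] uses Slater's condition for the limiting subproblem. For related majorization methods, Bolte and Pauwels [5] use the Mangasarian–Fromovitz condition, which Liu and Pan [8] weaken to a partial bounded multiplier property. Cone continuity [1] allows unbounded multipliers, but it is a constraint qualification, and it fails for $g(x)=-x^2$. Yurtsever and Sra [17] need no qualification for their $O(1/k)$ bound on the subproblem gap, but a vanishing gap does not make the limit stationary.

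We ask instead how fast the multipliers may grow. Theorem 2.4 gives a necessary and sufficient answer. Theorem 2.7 gives a much larger threshold, also sharp, for concave objectives. We know of no earlier growth criterion for this method beyond boundedness.

Humes also treats a concave objective under convex constraints, his case (f). There the multiplier hypothesis can be dropped by the usual Frank–Wolfe argument (see [17]). Indeed, $\langle\nabla f(x^k),x-x^k\rangle\ge-\Delta_k\to0$ for all $x\in X$. Each accumulation point therefore solves its own subproblem, and the qualification assumed in [6] supplies a multiplier. For this reason we study only concave constraints.

## 2. Outer linearization with unbounded multipliers

**Method 2.1)** Start at $x^1\in X$. At iteration $k$, stop if the optimal value of $(MPL)_k$ is $f(x^k)$. Otherwise take any solution $x^{k+1}$ and any associated multiplier $M^k$, and continue. ■

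By Lemma 1.2(iii), only infinite runs need attention.

**Fact 2.2)** The iterates lie in a compact subset of $X$, and $\sum\Delta_k<\infty$. If $x^{k_j}\to\bar x$, then $y^j=x^{k_j}$ and $\lambda^j=M^{k_j}$ satisfy

$$\nabla f(\bar x)+\sum_i\lambda_i^j\nabla g_i(y^j)\to0,\qquad \lambda_i^j\to0\ \text{ whenever } g_i(\bar x)<0. \tag{3}$$

**Proof:** The first assertion follows from descent and (CA). It gives $\gamma_k\to0$, hence the second part of (3), and also $D_k\to0$.

Let $\hat x$ be an accumulation point of $x^{k_j+1}$. Since $D_{k_j}\to0$, the point $\bar x$, like $\hat x$, minimizes $f_1-\langle\nabla f_1(\hat x),\cdot\rangle$ on the open set $X^o$. So $\nabla f_1(\bar x)=\nabla f_1(\hat x)$. By compactness $\nabla f_1(x^{k_j+1})\to\nabla f_1(\bar x)$, and (1) gives the first part of (3). ■

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We call $g$ *$\omega$-smooth near $\bar x$* if, for some $L>0$, all $i$ and all $x,y$ near $\bar x$,

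$$|\nabla g_i(x)-\nabla g_i(y)|\le L\,\omega(|x-y|).$$

By uniform continuity on a small closed ball, every continuously differentiable $g$ has this property for some $\omega$.

The next lemma is the central estimate. Near a nonstationary point, the dominant part of the multiplier cannot be too close to complementary.

**Lemma 2.3)** Let $\bar x\in X$ have $r=r(\bar x)>0$, and let $g$ be $\omega$-smooth near $\bar x$ with constant $L$. Suppose that $y^j\to\bar x$ and $\lambda^j\ge0$ satisfy (3). The $y^j$ need not be feasible. Then $\|\lambda^j\|\to\infty$, and $\lambda^j=\mu^j+\nu^j$ with $\mu^j,\nu^j\ge0$, $\|\mu^j\|=o(\|\lambda^j\|)$ and, for large $j$,

$$-\langle\nu^j,g(y^j)\rangle\ \ge\ \frac r4\,\omega^{-1}\Big(\frac{r}{4L\|\lambda^j\|}\Big). \tag{4}$$

**Proof:** Let $I$ be the active set at $\bar x$ and $a_i=\nabla g_i(\bar x)$. Call a subset of $I$ *free* if no nontrivial nonnegative combination of its vectors $a_i$ vanishes. By compactness there is $\kappa>0$ such that $|\sum_I\mu_ia_i|\ge\kappa\|\mu_I\|$ whenever $\mu_I\ge0$ has free support.

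Start from $\mu=\lambda^j$. If the support of $\mu_I$ is not free, take the coefficient vector of a nontrivial vanishing nonnegative combination on it, and subtract the largest multiple that keeps $\mu\ge0$. This shrinks the support. Repeating, we reach $\lambda^j=\mu^j+\nu^j$, where $\mu_I^j$ has free support, $\nu^j\ge0$ is supported in $I$, and $\sum_i\nu_i^ja_i=0$.

Put $w^j=\sum_i\nu_i^j\nabla g_i(y^j)$ and $\varepsilon_j=\max_i|\nabla g_i(y^j)-a_i|\to0$. By (3),

$$\max\{r,\ \kappa\|\mu_I^j\|-|\nabla f(\bar x)|\}\le\Big|\nabla f(\bar x)+\sum_I\mu_i^ja_i\Big|\le|w^j|+\varepsilon_j\|\mu_I^j\|+o(1).$$

This gives first $\|\mu^j\|=O(1+|w^j|)$, and then $\liminf|w^j|\ge r$. On the other hand, $|w^j|\le\varepsilon_j\|\lambda^j\|$. Hence $\|\lambda^j\|\to\infty$ and $\|\mu^j\|=o(\|\lambda^j\|)$.

The concave function $G=\langle\nu^j,g\rangle$ has zero value and zero gradient at $\bar x$, so $G\le0$ on $X^o$. Let $t=\omega^{-1}(r/(4L\|\lambda^j\|))$, which tends to zero. For large $j$ we have $|w^j|\ge r/2$, and

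$$0\ge G\big(y^j+t\,w^j/|w^j|\big)\ge G(y^j)+t|w^j|-L\|\lambda^j\|\,t\,\omega(t)\ge G(y^j)+rt/4 .$$

This is (4). ■

The observation $G\le0$ is the one behind the pseudonormality of concave constraints [4]. The lemma makes it quantitative.

**Theorem 2.4)** Let $\omega$ be a modulus and $\{b_j\}$ a positive sequence. The following are equivalent.

(a) $\sum_j\omega^{-1}(c/b_j)=\infty$ for every $c>0$.

(b) For every problem as in Section 1, in any dimension, and every run of Method 2.1, the following holds. If $x^{k_j}\to\bar x$, if $g$ is $\omega$-smooth near $\bar x$, and if $\|M^{k_j}\|\le b_j$ for all $j$, then $\bar x$ is a Kuhn–Tucker point.

If (a) fails, then (b) already fails for a convergent run with $f(x)=|x|^2/2$ and one constraint, in a dimension independent of $\omega$ and $\{b_j\}$.

**Proof:** Assume (a), and suppose that a limit as in (b) has $r=r(\bar x)>0$. The iterates are feasible, so Fact 2.2 and Lemma 2.3 give, for large $j$,

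$$\Delta_{k_j}\ \ge\ \gamma_{k_j}\ \ge\ \frac r4\,\omega^{-1}\Big(\frac r{4L\|M^{k_j}\|}\Big). \tag{5}$$

Together with (a), this contradicts $\sum\Delta_k<\infty$. The converse and the last assertion are proved in Example 3.3. ■

Constant $b_j$ gives Humes's theorem for concave constraints. For every $\omega$, some sequences $b_j\to\infty$ also satisfy (a): for $q=1,2,\dots$, let $b_j=q$ on a block of at least $1/\omega^{-1}(q^{-2})$ indices.

For Hölder gradients with exponent $\alpha$, condition (a) reads $\sum b_j^{-1/\alpha}=\infty$. So in the Lipschitz case, growth of order $j\log j$ is admissible and growth of order $j(\log j)^2$ is not. This resembles Powell's result [11] that the Hessian approximations of a trust region method may grow linearly.

Growth is measured by the counter $j$ of the subsequence. For a whole run, convergent or not, we have the following.

**Corollary 2.5)** Let $\nabla g$ be locally Lipschitz and $\varepsilon>0$. Let $K_\varepsilon$ be the set of $k$ for which $x^k$ is at distance at least $\varepsilon$ from every Kuhn–Tucker point. Then

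$$\sum_{k\in K_\varepsilon}\frac1{1+\|M^k\|}<\infty .$$

In particular, if $\|M^k\|=O(k)$, then $K_\varepsilon$ has density zero.

**Proof:** If the sum diverged, then $(1+\|M^k\|)\Delta_k\to0$ along a subsequence in $K_\varepsilon$, because $\sum\Delta_k<\infty$. A further subsequence of the iterates converges, and its limit is not a Kuhn–Tucker point. This contradicts (5). The last assertion follows from Kronecker's lemma. ■

The growth condition can also be imposed in advance. The *penalty version* of the method [7] drops the cuts from the constraints of $(MPL)_k$ and adds $\rho_k\sum_i\max\{0,\ell_i^k(x)\}$ to its objective. Stationarity of its limits is usually derived from bounded parameters $\rho_k$; see, for instance, [16].

**Corollary 2.6)** Let $\rho_k>0$ and $\sup_k\rho_{k+1}/\rho_k<\infty$. Then $\sum1/\rho_k=\infty$ if and only if, for all problems with locally Lipschitz $\nabla g$, every run of the penalty version that converges to a feasible point converges to a Kuhn–Tucker point.

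**Proof:** The optimality conditions of the penalized subproblem are (1), together with

$$0\le M_i^k\le\rho_k,\qquad M_i^k\ell_i^k(x^{k+1})=\rho_k\max\{0,\ell_i^k(x^{k+1})\}.$$

In particular (2) still holds. Suppose that $x^k\to\bar x\in X$ and $r(\bar x)>0$. Constraints inactive at $\bar x$ eventually have zero multipliers, so (3) holds. Lemma 2.3 gives $M^k=\mu^k+\nu^k$ with $\|\mu^k\|=o(\rho_k)$, and therefore $\|\mu^k\|\le\rho_{k-1}$ for large $k$.

Put $v=\sum_i\max\{0,g_i\}$. By (2) and (4), there is $c>0$ such that, for large $k$,

$$f(x^k)+\rho_{k-1}v(x^k)\ \ge\ f(x^{k+1})+\rho_kv(x^{k+1})+c/\rho_k .$$

The left side is bounded below, so $\sum1/\rho_k<\infty$.

Conversely, if this series converges, take Example 3.3 with $\omega(t)=t$ and $b_k=\rho_k$. Its iterates and multipliers satisfy the optimality conditions above, and its limit is feasible and nonstationary. ■

When the subproblem has a linear objective, much faster growth is admissible. This covers linear programs with additional concave constraints.

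**Theorem 2.7)** Let $f_1=0$, and let $x^{k_j}\to\bar x$ in a run of Method 2.1. Assume that $\nabla g$ is Hölder continuous near $\bar x$ and that each $M^{k_j}$ has at most $p\ge1$ nonzero components.

(a) If $\bar x$ is not a Kuhn–Tucker point, then $\#\{j:\|M^{k_j}\|\le T\}=O((\log T)^p)$ as $T\to\infty$. Consequently, $\bar x$ is a Kuhn–Tucker point whenever

$$\log(1+\|M^{k_j}\|)=o(j^{1/p}).$$

For every $p$, this conclusion becomes false if $o$ is replaced by $O$, even for linear $f$ and Lipschitz $\nabla g$.

(b) Suppose that $\nabla g$ is Lipschitz near $\bar x$ and that all $M^{k_j}$ are supported on one fixed constraint. Let $\varphi=(1+\sqrt5)/2$. If $\liminf_j\varphi^{-j}\|M^{k_j}\|=0$, then $\bar x$ is a Kuhn–Tucker point. No larger base can replace $\varphi$.

**Proof:** Suppose $r(\bar x)>0$, and let $\alpha\in(0,1]$ be the Hölder exponent. We consider only indices of the subsequence. After discarding finitely many, (5) gives $\gamma_k\ge c\|M^k\|^{-1/\alpha}$ with $c>0$. Put $u^k=-g(x^k)\ge0$.

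By (1), the concave function $f+\langle M^k,g\rangle$ is maximized at $x^k$. Evaluating it at an earlier iterate $x^l$ gives

$$\langle M^k,u^l\rangle\ \ge\ f(x^l)-f(x^k)+\gamma_k\ \ge\ \gamma_l+\gamma_k\qquad(l<k). \tag{6}$$

(a) Let $P^k=M^k/\sqrt{\gamma_k}$ and $Q^k=u^k/\sqrt{\gamma_k}$. Then $\langle P^k,Q^k\rangle=1$, while (6) gives $\langle P^k,Q^l\rangle\ge2$ for $l<k$.

If $\|M^k\|\le T$ and $T\ge2$, then $\|P^k\|$ and $\|Q^k\|$ are at most $H=CT^{1+1/(2\alpha)}$, for a constant $C\ge1$. Partition $[0,H]$ into $\{0\}$, $(0,1/(4H)]$, and $O(\log T)$ intervals with endpoint ratio at most $3/2$. Assign to each such $k$ the list of cells containing the components of $P^k$. Only $O((\log T)^p)$ lists are possible. If $l<k$ had the same list, then

$$\langle P^k,Q^l\rangle\le\tfrac32\langle P^l,Q^l\rangle+\frac{\|Q^l\|}{4H}\le\tfrac74 ,$$

a contradiction. This proves the count.

Under the growth condition, the choice $T=2+\max_{j\le J}\|M^{k_j}\|$ would give $J=o(J)$. So that condition forces $r(\bar x)=0$.

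(b) Renumber the relevant scalar components as $M_j,u_j>0$, $j\ge0$. Inequality (6) becomes

$$M_j/M_{j+1}+u_{j+1}/u_j\le1 .$$

Averaging over $j<J$ and using the arithmetic-geometric mean inequality,

$$(M_0/M_J)^{1/J}+(u_J/u_0)^{1/J}\le1=\varphi^{-1}+\varphi^{-2}.$$

So either $M_J\ge M_0\varphi^J$ or $u_J\le u_0\varphi^{-2J}$. Since $u_J\ge c/M_J^2$, both alternatives give $M_J\ge c'\varphi^J$ with a fixed $c'>0$.

The sharpness assertions are proved in Examples 3.4 and 3.6. ■

The ratio inequality in (b) is Radzik's inequality for the discrete Newton method [12], and (6) is a version of it for several constraints.

## 3. Illustrative examples and sharpness

**Example 3.1)** Take $X^o=\mathbf R$, $g(x)=-x^2/2$, $f_2=0$ and $x^1=1/2$. The cut at $x^k>0$ is $x\ge x^k/2$.

If $f(x)=(x+1)^2/2$, then $x^k=2^{-k}$, $M^k>2^k$, and the limit is not stationary.

If instead $f'(x)=x\log(1+1/|x|)$, with $f'(0)=0$, the iterates are the same and the unique multipliers are $M^k=\frac12\log(1+2^{k+1})$. Theorem 2.4 applies, although the multipliers tend to infinity and both the Mangasarian–Fromovitz condition and cone continuity fail at the limit. ■

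For the converse in Theorem 2.4 we make the iterates follow a fractal arc, in the spirit of Whitney's example [15]. We use the following case of Assouad's embedding theorem [2]. There are $C\ge1$ and a map $\Gamma$ from $\mathbf R$ into a finite-dimensional Euclidean space such that

$$|s-s'|\le|\Gamma(s)-\Gamma(s')|^2\le C^2|s-s'|\qquad\text{for all } s,s'.$$

**Fact 3.2)** There is an integer $n_0$ with the following property. For every positive summable sequence $\{\theta_k\}_{k\ge1}$, there are a convergent sequence $\{z_k\}_{k\ge0}$ in $\mathbf R^{n_0}$ and numbers $e_k>0$ such that

(i) $|z_k|\le0.1$, $\ \sum e_k\le0.1$, $\ e_{k+1}\ge0.9e_k$ and $\inf_k e_k/\theta_k>0$;

(ii) $|z_k-z_{k-1}|^2\le e_k$;

(iii) $|z_k-z_j|^2\ge\frac32\sum_{i=j+1}^ke_i$ whenever $k\ge j+2$.

**Proof:** Put $B=128C^2$, $R=20C$ and $N=8R^2$. For $u\ge0$ let

$$a(u)=\sum_k\theta_k\exp\Big(-\frac{|u-k/N|}{100B}\Big),\qquad s(u)=\int_0^ua .$$

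The function $a$ is integrable and tends to zero, and $\log a$ has Lipschitz constant $1/(100B)$. Define $z=(P,W)$ by

$$P(u)=\int_u^{u+1}\Gamma(s(v))\,dv,\qquad W(u)=RB\sqrt{a(u)}\,\big(\cos(u/B),\sin(u/B)\big).$$

Then $z(u)$ converges as $u\to\infty$. Both $|P'(u)|$ and $|P(u)-\Gamma(s(u))|$ are at most $2C\sqrt{a(u)}$. Also $|W'|^2\le(1+200^{-2})R^2a$ almost everywhere, so $|z'|^2\le1.2R^2a$. Set

$$z_k=z(k/N),\qquad e_k=\frac{1.2R^2}{N}\Big(s\big(\tfrac kN\big)-s\big(\tfrac{k-1}N\big)\Big).$$

The Cauchy–Schwarz inequality gives (ii).

For (iii), let $u=j/N$, $v=k/N$ and $S=s(v)-s(u)$. We need $|z(v)-z(u)|^2\ge1.8R^2S/N=0.225\,S$. If $2/N\le v-u\le B$, then $a$ varies by a factor at most $\exp(0.01)$ on $[u,v]$, and

$$|W(v)-W(u)|^2\ge4R^2B^2\sqrt{a(u)a(v)}\,\sin^2\frac{v-u}{2B}\ge0.9R^2(v-u)S\ge\frac{1.8R^2S}N .$$

If $v-u>B$, then $S\ge\frac B2\max\{a(u),a(v)\}$, and

$$|P(v)-P(u)|\ge\sqrt S-4C\sqrt{2S/B}=\sqrt S/2 .$$

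This proves (iii).

The last two conditions in (i) follow from the definition of $a$. To obtain the first two, multiply all $z_k$ by a small constant and all $e_k$ by its square. ■

**Example 3.3) (Necessity in Theorem 2.4.)** Suppose that $\theta_k=\omega^{-1}(c/b_k)$ is summable for some $c>0$, and apply Fact 3.2. The unit vectors $v_k=(z_k,\sqrt{1-|z_k|^2})$ satisfy

$$\langle v_j,v_k\rangle\ge0.9,\qquad |z_j-z_k|^2\le|v_j-v_k|^2\le1.1\,|z_j-z_k|^2 .$$

Let $t_k=e_k/10$, and choose $\Lambda\ge1$ with $\Lambda t_k\ge\theta_k$ for all $k$. Put

$$\psi(t)=\frac1c\int_0^t\omega(\Lambda s)\,ds,\qquad \tau_k=\frac{\psi(t_k)}{\psi'(t_k)} .$$

Since $\omega$ is concave and increasing, $t_k/2\le\tau_k\le t_k$. Define

$$d_1=1,\qquad d_{k+1}=d_k\langle v_k,v_{k-1}\rangle-\tau_k,\qquad x^k=d_kv_{k-1},\qquad y^k=x^k-t_kv_k .$$

By induction, $0.9\le d_k\le1$ and $t_k/2\le d_k-d_{k+1}\le0.65e_k$. We claim that

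$$\langle v_k,y^j\rangle\le\langle v_k,y^k\rangle\qquad\text{for all } j,k. \tag{7}$$

The right side equals $d_k\langle v_k,v_{k-1}\rangle-t_k$. It is therefore at least $d_{k+1}-t_k/2$, and also at least $d_k-0.65e_k$.

The sequence $d_j-0.9t_j$ decreases. So for $j>k$,

$$\langle v_k,y^j\rangle\le d_j-0.9t_j\le d_{k+1}-0.9t_{k+1}\le d_{k+1}-0.81t_k .$$

For $j<k$, put $E=\sum_{i=j}^ke_i$. Fact 3.2(iii) gives

$$\langle v_k,y^j\rangle\le d_j\big(1-\tfrac12|v_k-v_{j-1}|^2\big)\le d_j-0.675E\le d_j-0.65E\le d_k-0.65e_k .$$

This proves (7).

Let $Y$ be the closed convex hull of the $y^j$, and let $\pi$ be the projection onto $Y$. By (7), $\pi(x^k)=y^k$. On $X^o=\mathbf R^{n_0+1}$ take

$$f(x)=f_1(x)=|x|^2/2,\qquad g(x)=-\psi(\operatorname{dist}(x,Y)).$$

Then (CA) holds and $g$ is concave. Moreover $\nabla g(x)=-F(x-\pi(x))/c$, where $F(w)=\omega(\Lambda|w|)\,w/|w|$ and $F(0)=0$. If $|w|\ge|w'|$ and $s=|w-w'|>0$, concavity of $\omega$ gives

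$$|F(w)-F(w')|\le\omega(\Lambda s)+\omega(\Lambda|w|)\min\{2,2s/|w|\}\le3\Lambda\,\omega(s).$$

Since $x\mapsto x-\pi(x)$ is nonexpansive, $g$ is $\omega$-smooth.

The cut at $x^k$ is $\langle v_k,x\rangle\ge d_{k+1}$. So the unique solution of $(MPL)_k$ is $d_{k+1}v_k=x^{k+1}$, with multiplier

$$M^k=\frac{d_{k+1}}{\psi'(t_k)}\le\frac c{\omega(\theta_k)}=b_k .$$

The iterates converge to a point $\bar x\in Y$ with $|\bar x|\ge0.9$. There $\nabla g(\bar x)=0$ and $\nabla f(\bar x)\ne0$, so $\bar x$ is not a Kuhn–Tucker point. ■

The constraint in this example is redundant, but that is not essential. Add a variable $\zeta$, starting at zero, add $\zeta^2/2$ to $f$, and impose $g(x)\pm\zeta\le0$. Neither constraint is then redundant, and the iterates, the multiplier norms and the conclusion are unchanged.

The remaining examples are built by interpolation, as is common in worst-case analysis [14]. We use the following theorem of Azagra and Mudarra [3, Theorem 1.3].

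**(AM)** Let distinct points $x^k\in\mathbf R^n$, numbers $u^k$ and vectors $s^k$ satisfy, for some $\epsilon>0$ and all $j,k$,

$$u^j-u^k-\langle s^k,x^j-x^k\rangle\ge\epsilon\,|s^j-s^k|^2 .$$

Then there is a convex $h:\mathbf R^n\to\mathbf R$ with Lipschitz gradient such that $h(x^k)=u^k$ and $\nabla h(x^k)=s^k$ for all $k$.

**Example 3.4) (Sharpness of Theorem 2.7(b).)** Let $0<\theta<1/\varphi$, and put $x^k=s^k=\theta^k$ and $u^k=(1-\theta)\theta^{2k}$. Treating $j<k$ and $j>k$ separately, the left side in (AM) satisfies

$$(x^j-x^k)\big((1-\theta)x^j-\theta x^k\big)\ge\min\{1-\theta-\theta^2,\ \theta^2\}\,(x^j-x^k)^2 .$$

Let $h$ be the interpolant, and minimize $x$ subject to $-h(x)\le0$ and $x\ge-1$. The method generates the points $x^k$, with multiplier $\theta^{-k}$ on the first constraint and zero on the second. The limit $0$ is not stationary, because $h'(0)=0$. The base $1/\theta$ can be arbitrarily close to $\varphi$. ■

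For Theorem 2.7(a) we need about $(\log T)^p$ steps with multipliers at most $T$. We obtain them from a binary counter whose digits are shared among the $p$ constraints. The next fact builds one finite block of the run.

**Fact 3.5)** For each $p$ there are integers $n,C\ge1$ with the following property. Given an integer $q\ge1$, put $J=2^{pq}$, $H=2^{Cq}$ and $V=\exp(-C2^q)$. There are points $y^1,\dots,y^{J+1}\in\mathbf R^n$, numbers $v_i^k\in[V,1]$ and affine functions $\lambda_i^k$, for $i\le p$ and $k\le J$, such that

(i) $|y^k|\le H$ and $|\nabla\lambda_i^k|\le H$, the first coordinates $y_1^k$ are strictly decreasing integers, and $y^{J+1}=(1,0,\dots,0)$;

(ii) $\lambda_i^k(y^k)=1$ and $\lambda_i^k(y^{k+1})=0$, and the function $y\mapsto y_1-y_1^{k+1}$ is a positive linear combination of $\lambda_1^k,\dots,\lambda_p^k$;

(iii) $\lambda_i^k(y^{J+1})\le0$ and $\lambda_i^k(0)\le-1/H$;

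(iv) $v_i^j-v_i^k\lambda_i^k(y^j)\ge V$ for distinct $j,k\le J$.

**Proof:** All implied constants depend only on $p$. Put $B=8p$, $\theta=1/(1024p)$ and $C_0=3/\theta$.

*The points.* For $0\le N<J$, let $N_a$ be the binary digit of $N$ in position $a\ge0$. Say that position $a$ has *class* $i$ if $a\equiv i \pmod p$. Define

$$\xi_i(N)=\sum_{a\text{ of class }i}N_aB^{4a},\qquad \eta_i(N)=\sum_{a\text{ of class }i}N_aB^{a},\qquad w(N)=2+\sum_i\xi_i(N).$$

The function $w$ is strictly increasing. If $a$ is the highest position of class $i$ in which $N$ and $N'$ differ, then

$$\tfrac12B^{4a}\le|\xi_i(N)-\xi_i(N')|\le2B^{4a},\qquad \tfrac12B^a\le|\eta_i(N)-\eta_i(N')|\le2B^a , \tag{8}$$

and that digit determines the signs of both differences.

Let $y(N)$ have first coordinate $w(N)$. Its other coordinates are all monomials of degree at most four in $(\xi(N),\eta(N))$, including the constant $1$. Our list of points is $y(J-1),\dots,y(0),(1,0,\dots,0)$.

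*Preliminary cuts.* Fix $N$, and let $w^+$ be the first coordinate of the successor of $y(N)$. For variable $N'$ put $\delta_i=\xi_i(N')-\xi_i(N)$. We construct polynomials $K_i$ in $(\xi(N'),\eta(N'))$, of degree at most four and with coefficients bounded by $2^{O(q)}$. They will satisfy $\sum_iK_i=w(N')-w^+$ identically, and they will vanish at $N'=N-1$ if $N>0$. Their values $\kappa_i$ at $N'=N$ will be at least $\theta/2$, and

$$\frac{K_i}{\kappa_i}\le\begin{cases}0&\text{if }\delta_i<0,\\ 1&\text{if }\delta_i=0,\\ C_0\delta_i&\text{if }\delta_i>0.\end{cases} \tag{9}$$

For $N=0$, take $K_i=\delta_i+1/p$.

For $N>0$, let $b$ be the position of the lowest nonzero digit of $N$, let $c$ be its class, and put $A=B^{4b}$. Let $\delta_i^+$ be the value of $\delta_i$ at $N'=N-1$. Then

$$-A\le\delta_c^+\le-A/2,\qquad 0\le\delta_i^+\le2A/B^4\le\theta A/2\quad(i\ne c).$$

Put

$$s=\frac{\eta_c(N')-\eta_c(N-1)}{\eta_c(N)-\eta_c(N-1)},\qquad Z=\theta A\,(s^4-2s^2).$$

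By (8), $As^4\le512\,|\delta_c-\delta_c^+|$. Hence $-\theta A\le Z\le|\delta_c-\delta_c^+|/(2p)$. Also $Z=-\theta A$ when $\delta_c=0$. Define

$$K_c=\delta_c-\delta_c^++(p-1)Z,\qquad K_i=\delta_i-\delta_i^+-Z\quad(i\ne c).$$

These have the required sum and vanish at $N'=N-1$. It remains to check (9) and the bound on $\kappa_i$.

For $i\ne c$ we have $\kappa_i=\theta A-\delta_i^+\in[\theta A/2,\theta A]$ and $K_i\le\kappa_i+\delta_i$. Since $\delta_i$ is an integer, this gives (9) for $\delta_i\ge0$. If $\delta_i<0$, the highest differing digit of class $i$ is a nonzero digit of $N$, so it lies above position $b$. Then $\delta_i\le-B^4A/2\le-\kappa_i$, as required.

For $i=c$ we have $\kappa_c=|\delta_c^+|-(p-1)\theta A\ge A/4$. The number $\xi_c(N-1)$ is the largest value of $\xi_c$ below $\xi_c(N)$. So $\delta_c<0$ implies $\delta_c\le\delta_c^+$, and then $K_c\le0$. If $\delta_c=0$, then $K_c=\kappa_c$. If $\delta_c\ge1$, then $K_c\le\frac32(\delta_c+A)\le12\,\delta_c\kappa_c$. This proves (9).

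*The heights.* Give height $1$ to the largest value of $\xi_i$. For consecutive values $\xi<\xi'$, let the height of $\xi'$ be $4C_0(\xi'-\xi)$ times that of $\xi$. Let $v_i(N)$ be the height of $\xi_i(N)$. A product of numbers that are at least $2$ is at least their sum, so

$$v_i(N')\ge4C_0\,\delta_i\,v_i(N)\qquad\text{if }\delta_i>0. \tag{10}$$

For $a=1,\dots,q$, there are $2^{q-a}$ consecutive pairs whose highest differing digit is the $a$-th lowest of the class. By (8), the height ratio of such a pair has logarithm $O(a)$. So the smallest of all the heights, $v_*$, satisfies

$$\log(1/v_*)=O\Big(\sum_aa\,2^{q-a}\Big)=O(2^q).$$

*Strict inequalities.* Let

$$\Pi_i=(w(N')-w^+)^2\Big(p\,\delta_i^2-\sum_l\delta_l^2\Big).$$

These quartic polynomials sum to zero and vanish at $N'=N$ and $N'=N-1$. At any other $N'$ with $\delta_i=0$ we have $\Pi_i\le-1$. Choose $\varepsilon\in(0,1]$, with $\log(1/\varepsilon)=O(2^q)$, such that always $\varepsilon|\Pi_i|/\kappa_i\le v_*/2$. For $N'\ne N$, consider

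$$v_i(N')-v_i(N)\,(K_i+\varepsilon\Pi_i)/\kappa_i .$$

By (9) and (10), this is at least $v_*/4$ if $\delta_i\ne0$ or $N'=N-1$. Otherwise it is at least $v_*\varepsilon/\kappa_i$. In all cases it is at least $\exp(-O(2^q))$.

*The affine functions.* The polynomial $K_i+\varepsilon\Pi_i-(w(N')-w^+)/p$ defines, through its coefficients, a linear form $L_i$ in the coordinates $y_2,\dots,y_n$. These forms sum to zero. Attach to $y(N)$ the heights $v_i(N)$ and the functions

$$\lambda_i(y)=\frac1{\kappa_i}\Big(\frac{y_1-w^+}{p}+L_i(y)\Big).$$

Then $\lambda_i(y(N'))=(K_i+\varepsilon\Pi_i)/\kappa_i$ and $\sum_i\kappa_i\lambda_i(y)=y_1-w^+$. At $(1,0,\dots,0)$ the value of $\lambda_i$ is $(1-w^+)/(p\kappa_i)\le0$, with equality for $N=0$. At the origin it is $-w^+/(p\kappa_i)$. Finally, the points, the gradients and the $\kappa_i$ are bounded by $2^{O(q)}$. So (i)–(iv) hold for large $C$. ■

**Example 3.6) (Sharpness of Theorem 2.7(a).)** Write $H_q,V_q$ for the numbers in Fact 3.5, and let $\sigma_q=2^{-2Cq^2}$. Choose $q_0$ such that $V_q\le\min\{1/8,\ \sigma_{q+1}/H_q\}$ for all $q\ge q_0$. Form a sequence $\{x^k\}$ by concatenating the blocks $\sigma_qy^1,\dots,\sigma_qy^{J+1}$ for $q=q_0,q_0+1,\dots$

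The sequence lies in the unit ball and tends to zero. All points after block $q$ have norm at most $\sigma_qH_q^{-3}$, so the first coordinates decrease strictly.

Call the last point of a block its *exit*, and the other points *ordinary*. In block $q$, with $V=V_q$, define

$$u_i^k=V^{10}v_i^l,\qquad \Lambda_i^k(x)=\lambda_i^l(x/\sigma_q)\qquad\text{if }x^k=\sigma_qy^l\text{ is ordinary},$$

$$u_i^k=V^{15},\qquad \Lambda_i^k(x)=\frac{x_1-x_1^{k+1}}{x_1^k-x_1^{k+1}}\qquad\text{if }x^k\text{ is the exit}.$$

Put $s_i^k=u_i^k\nabla\Lambda_i^k$. We have $|\nabla\Lambda_i^k|\le H_q/\sigma_q\le1/V$ and $V_{q+1}=V^2$. So $|s_i^k|$ is at most $V^9$ at ordinary points of block $q$, at most $V^{14}$ at its exit, and at most $V^{18}$ in later blocks.

We check (AM) for each $i$. Its left side is $u_i^j-u_i^k\Lambda_i^k(x^j)$. For $j\ne k$, let $q$ be the block of the earlier of the two points. In the table, "later" means in a block after $q$.

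| $x^j$ | $x^k$ | Lower bound | Reason |
|---|---|---|---|
| ordinary | ordinary | $V^{11}$ | Fact 3.5(iv) |
| ordinary | exit or later | $V^{11}-3V^{14}$ | bounds on $u_i^k$ and $s_i^k$ |
| exit | ordinary | $V^{15}$ | Fact 3.5(iii) |
| later | ordinary | $V^{12}$ | $\Lambda_i^k(x^j)\le-H_q^{-1}+H_q^{-2}\le-V$ |
| exit | later | $V^{15}-3V^{18}$ | bounds on $u_i^k$ and $s_i^k$ |
| later, $j=k+1$ | exit | $V^{22}$ | $\Lambda_i^k(x^j)=0$ |
| later, $j>k+1$ | exit | $V^{16}$ | $\Lambda_i^k(x^j)\le-\sigma_{q+1}/\sigma_q\le-V$ |

The quantity $|s_i^j-s_i^k|^2$ is at most $4V^{18}$ in the first four rows and at most $4V^{28}$ in the last three. Since $V\le1/8$, (AM) applies with $\epsilon=1$ and gives convex functions $h_1,\dots,h_p$ with Lipschitz gradients.

Now minimize $x_1$ subject to $-h_i(x)\le0$ for $i\le p$, and to the affine constraints $x\in[-2,2]^n$, which ensure (CA). The cuts at $x^k$ are $\Lambda_i^k(x)\ge0$, and all of them are active at $x^{k+1}$. By construction there are $\beta_i^k>0$ with

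$$x_1-x_1^{k+1}=\sum_i\beta_i^k\Lambda_i^k(x)\qquad\text{for all }x .$$

Therefore $x^{k+1}$ solves $(MPL)_k$, with multipliers $M_i^k=\beta_i^k/u_i^k$ and zero multipliers for the box. The solution need not be unique, but Method 2.1 may choose it.

Evaluating the last identity at $x^k$ gives $\sum_i\beta_i^k\le1$. So in block $q$ we have $\|M^k\|\le V_q^{-15}=\exp(15C2^q)$, while $k\ge2^{p(q-1)}$ if $q>q_0$. Thus

$$\log(1+\|M^k\|)=O(k^{1/p}).$$

At the limit $0$ the box is inactive, $\nabla h_i(0)=\lim_ks_i^k=0$ for every $i$, and $\nabla f\ne0$. The limit is not a Kuhn–Tucker point. ■

## 4. Conclusions

With one cut per concave constraint, the method can approach a nonstationary point only if its multipliers grow at a definite rate. For Lipschitz constraint gradients, the reciprocals of their norms must eventually be summable along the subsequence, and in general nothing stronger is true. If the objective is concave and is linearized too, and at most $p$ cuts carry each multiplier, the threshold rises to $\exp(\Theta(j^{1/p}))$.

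These results concern stationarity. Global optimality follows under the uniqueness property of [6, Corollary 2.4], namely that all Kuhn–Tucker points have the same objective value. The sharpness examples have only the smoothness stated, and their dimensions have not been minimized. We have not determined whether smoother data or small dimensions allow faster growth.

## Bibliography

[1] Andreani, R.; Martínez, J.M.; Ramos, A.; Silva, P.J.S. *A cone-continuity constraint qualification and algorithmic consequences.* SIAM J. Optimization, 26 (2016), pp. 96-110.

[2] Assouad, P. *Plongements lipschitziens dans $\mathbf R^n$.* Bull. Soc. Math. France, 111 (1983), pp. 429-448.

[3] Azagra, D. and Mudarra, C. *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces.* J. Math. Anal. Appl., 446 (2017); arXiv:1603.00241.

[4] Bertsekas, D.P. and Ozdaglar, A.E. *Pseudonormality and a Lagrange multiplier theory for constrained optimization.* J. Optim. Theory Appl., 114 (2002), pp. 287-343.

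[5] Bolte, J. and Pauwels, E. *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs.* Mathematics of Operations Research, 41 (2016), pp. 442-465.

[6] Humes Jr., C. *Some results on outer linearization in the presence of concavity.* RT-MAC-9001, IME-USP, São Paulo, 1990.

[7] Lipp, T. and Boyd, S. *Variations and extension of the convex-concave procedure.* Optimization and Engineering, 17 (2016), pp. 263-287.

[8] Liu, R. and Pan, S. *Convergence analysis of inexact MBA method for constrained upper-$C^2$ optimization problems.* arXiv:2511.09940, 2025.

[9] Lu, Z. *Sequential convex programming methods for a class of structured nonlinear programming.* arXiv:1210.3039, 2012.

[10] Meyer, R. *The validity of a family of optimization methods.* SIAM J. Control, 8 (1970), pp. 41-54.

[11] Powell, M.J.D. *On the global convergence of trust region algorithms for unconstrained minimization.* Mathematical Programming, 29 (1984), pp. 297-303.

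[12] Radzik, T. *Newton's method for fractional combinatorial optimization.* Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659-669.

[13] Rosen, J.B. *Iterative solution of nonlinear optimal control problems.* SIAM J. Control, 4 (1966), pp. 223-244.

[14] Taylor, A.B.; Hendrickx, J.M.; Glineur, F. *Smooth strongly convex interpolation and exact worst-case performance of first-order methods.* Mathematical Programming, 161 (2017), pp. 307-345.

[15] Whitney, H. *A function not constant on a connected set of critical points.* Duke Math. J., 1 (1935), pp. 514-517.

[16] Ye, J.J.; Yuan, X.; Zeng, S.; Zhang, J. *Difference of convex algorithms for bilevel programs with applications in hyperparameter selection.* arXiv:2102.09006, 2021.

[17] Yurtsever, A. and Sra, S. *CCCP is Frank-Wolfe in disguise.* arXiv:2206.12014, 2022.
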